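# Sharp Step Sizes for Variational Inference with Fixed-Variance Mixtures of Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) with $n$ equally weighted Gaussians of covariance $\epsilon^2 I_d$ can be carried out by gradient descent on the means. Huix, Korba, Durmus and Moulines (2024) proved that this algorithm decreases the Kullback-Leibler (KL) objective for step sizes of order $1/n$, provided the iterates have bounded second moments. We show that the correct order is $1/\sqrt{\log n}$. In every dimension, and with no moment assumption, the largest step size that guarantees descent for smooth potentials is asymptotic to $\epsilon^2\sqrt{\pi/\log n}$. When $d\gtrsim\log n$, the same order limits the algorithm on ordinary targets. For every smooth, strongly log-concave target that is wider than the components, every local minimizer has $n-o(n)$ Hessian eigenvalues of order $\sqrt{\log n}$. As a result, gradient descent with a generic larger step size fails to converge from almost every initialization. For isotropic Gaussian targets and $d\ge n$, we find the exact stability threshold and prove global convergence within a constant factor of it.

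## 1 Introduction

Bayesian computation often requires a tractable substitute for a distribution $\mu^\star\propto e^{-V}$ on $\mathbb R^d$. Variational inference obtains one by minimizing $\mathrm{KL}(\cdot\,|\,\mu^\star)$ over a parametric family. For the Gaussian family this optimization problem is well understood (Lambert et al., 2022; Diao et al., 2023). Mixtures are more expressive, but the entropy couples their components, and this coupling may force smaller steps as components are added.

Huix et al. (2024) studied this question for mixtures of $n$ Gaussians with equal weights and common covariance $\epsilon^2I_d$. They assume that $\nabla V$ is $L$-Lipschitz and that the second moment of the means stays below $h$ along the trajectory. Their Proposition 4 then shows that gradient descent decreases the objective for step sizes $\gamma<2/M$, where

$$
M=L+\frac{1+\sqrt n}{\epsilon^2}+\frac{2\sqrt{hn}}{\epsilon^3}+\frac{n\sqrt h}{2\epsilon^3}. \tag{1}
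$$

We know of no later improvement of (1), and of no result showing that some dependence on $n$ is necessary.

**Contributions.** We determine how far (1) can be improved. First, the smoothness constant of the entropy term is $\epsilon^{-2}\big(2\sqrt{(\log n)/\pi}+O(1)\big)$, uniformly in $d$. This removes the moment assumption and gives the optimal descent lemma, including its leading constant.

Second, we prove a lower bound for each target in a broad class. If $d\gtrsim\log n$, every critical point is either a strict saddle or has curvature of order $\sqrt{\log n}$. Hence no analysis can prove convergence for a range of constant step sizes of larger order, even with a random or warm start.

Third, we compute the curvature exactly for Gaussian targets. For example, take $\mu^\star=\mathcal N(0,2I_d)$, $\epsilon=1$, $d\ge n$ and $n$ large. If $\gamma\sqrt{\log n}\le0.8$, gradient descent converges to a global minimizer from almost every initialization. If $\gamma\sqrt{\log n}\ge3.6$ and $\gamma$ avoids a countable set, it fails to converge from almost every initialization.

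Section 2 introduces the objective and its Hessian. Section 3 proves the optimal descent lemma, and Section 4 the lower bounds for individual targets. Section 5 discusses related work.

**Notations.** We write $\varphi$ for the standard Gaussian density in any dimension, $\Phi$ for the Gaussian distribution function, and $Z\sim\mathcal N(0,I_d)$. The density of $\mathcal N(0,\epsilon^2I_d)$ is $k_\epsilon$, and $V_\epsilon=k_\epsilon\star V$. Null sets and "almost every" refer to Lebesgue measure. Throughout,

$$
R=\sqrt{2\log n},\qquad \Lambda_n=\sqrt{2/\pi}\,R=2\sqrt{(\log n)/\pi}.
$$

## 2 The mollified relative entropy

For a configuration of particles $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, let $p=\frac1n\sum_ik_\epsilon(\cdot-x_i)$. The objective is

$$
F(X)=\mathrm{KL}(p\,|\,\mu^\star)=\frac1n\sum_{i=1}^nV_\epsilon(x_i)+U(X)+\text{const},\qquad U(X)=\int p\log p.
$$

The following assumption holds in the whole paper.

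**Assumption 1.** The gradient $\nabla V$ is $L$-Lipschitz.

It implies that $V_\epsilon$ is $C^\infty$ and that $-LI_d\preceq\nabla^2V_\epsilon\preceq LI_d$.

### 2.1 Algorithm

Gradients, Hessians and eigenvalues of $F$ and $U$ are taken for the inner product $\langle v,v'\rangle_n=\frac1n\sum_i\langle v_i,v_i'\rangle$. With this convention, the Wasserstein gradient descent of Huix et al. is

$$
X_{l+1}=T(X_l),\qquad T(X)=X-\gamma\nabla F(X). \tag{2}
$$

A configuration is *second-order stationary* if $\nabla F(X)=0$ and $\nabla^2F(X)\succeq0$. Every local minimizer has this property.

The change of variables $x\mapsto x/\epsilon$ reduces the problem to $\epsilon=1$. It multiplies $L$ and all Hessians by $\epsilon^2$, and divides $\gamma$ by $\epsilon^2$. We state the main results for general $\epsilon$, and **take $\epsilon=1$ in Section 2.2, in all lemmas and in all proofs**.

### 2.2 Hessian of the objective

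Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $Z$, so that $Y=x_J+Z$ has density $p$. The posterior weights and posterior mean are

$$
w_j(y)=\mathbb P(J=j\,|\,Y=y)=\frac{\varphi(y-x_j)}{np(y)},\qquad m(y)=\sum_jw_j(y)x_j.
$$

To particle $i$ we attach the function

$$
g_i(z)=-\log w_i(x_i+z)=\log\sum_j\exp\Big(\langle z,x_j-x_i\rangle-\tfrac12\|x_j-x_i\|^2\Big).
$$

It is nonnegative and convex, its derivatives of positive order are bounded, and $\nabla g_i(z)=m(x_i+z)-x_i$. Inside expectations, functions of $z$ are evaluated at $Z$. Set

$$
S_i=\mathbb E\nabla^2g_i\succeq0,\qquad K_{ij}=\mathbb E\,w_j(x_i+Z)=n\,\mathbb E[w_i(Y)w_j(Y)].
$$

The matrix $K$ is symmetric, stochastic and positive semidefinite, and $K_{ii}=\mathbb Ee^{-g_i}$.

**Lemma 1.** *The function $F$ is $C^\infty$, and*

$$
\nabla U(X)_i=\mathbb E\nabla g_i=\sum_jK_{ij}(x_j-x_i), \tag{3}
$$

$$
\langle v,\nabla^2U(X)v\rangle_n=\frac1n\sum_i\langle v_i,(S_i-I_d)v_i\rangle+Q(v), \tag{4}
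$$

*where $Q(v)=\mathbb E\big[\mathbb E[\langle v_J,Z\rangle\,|\,Y]^2\big]$ satisfies $0\le Q(v)\le\|v\|_n^2$.*

*Proof.* We have $\log p(x_i+z)=g_i(z)-\|z\|^2/2+\text{const}$. Hence $U=\frac1n\sum_i\mathbb Eg_i+\text{const}$, which is smooth by dominated convergence. Along $X+tv$,

$$
\dot U=\int\dot p\log p,\qquad \ddot U=\int\ddot p\log p+\int\frac{\dot p^2}{p}.
$$

At $t=0$ we have $\dot p=-\frac1n\sum_i\partial_{v_i}\varphi(\cdot-x_i)$ and $\ddot p=\frac1n\sum_i\partial_{v_i}^2\varphi(\cdot-x_i)$. Integration by parts gives (3) and the sum in (4). Finally, $\dot p(y)/p(y)=\mathbb E[\langle v_J,Z\rangle\,|\,Y=y]$, and Jensen's inequality bounds $Q$. ∎

**Lemma 2.** *For every $X$ and $i$, $\ \operatorname{Tr}S_i+\mathbb E\|\nabla g_i\|^2\le8\log n$.*

*Proof.* The gradient and Hessian of $g_i$ are the mean and covariance of $x_j-x_i$ under the weights $w_j(x_i+z)$. The left side therefore equals $\sum_jK_{ij}\|x_j-x_i\|^2$. With $a=x_j-x_i$, the inequality $\min(1,t)\le\sqrt t$ gives

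$$
K_{ij}\le\mathbb E\min\big(1,e^{\langle Z,a\rangle-\|a\|^2/2}\big)\le e^{-\|a\|^2/8}. \tag{5}
$$

So the sum is at most $8\sum_jK_{ij}\log(1/K_{ij})\le8\log n$. ∎

## 3 Optimization Guarantees

Lemma 2 already bounds the Hessian of $U$ by $O(\log n)$. Our first result identifies its true size up to an additive constant.

**Theorem 3.** *For all $n,d\ge1$, the eigenvalues of $\nabla^2U$ are everywhere at least $-\epsilon^{-2}$, and*

$$
\Lambda_n-3\ \le\ \epsilon^2\sup_X\lambda_{\max}\big(\nabla^2U(X)\big)\ \le\ \Lambda_n+2.
$$

The lower bound comes from a particle placed between two heavy clusters, where the slope of $\log p$ jumps by about $2R$.

*Proof of Theorem 3.* The first claim follows from (4), since $S_i\succeq0$ and $Q\ge0$.

*Upper bound.* Fix a unit vector $e$, and let $\zeta=\langle e,Z\rangle$ and $s=\partial_e\log p$. Then $s(Y)=-\mathbb E[\zeta\,|\,Y]$. Using $\varphi(\cdot-x_i)\le np$ and then Jensen's inequality,

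$$
\mathbb E\big(|s(x_i+Z)|-R\big)_+^2\le n\,\mathbb E\big(|s(Y)|-R\big)_+^2\le n\,\mathbb E(|\zeta|-R)_+^2.
$$

The last expression equals $2n\int_0^\infty t^2\varphi(t+R)\,dt$, which is at most $ne^{-R^2/2}=1$. Gaussian integration by parts and the Cauchy-Schwarz inequality now give

$$
\langle e,(S_i-I_d)e\rangle=\mathbb E[\zeta\,s(x_i+Z)]\le R\,\mathbb E|\zeta|+1=\Lambda_n+1.
$$

We conclude by (4).

*Lower bound.* For $n<100$ we have $\Lambda_n<3$, and translation invariance provides the eigenvalue $0$. Let $n\ge100$ and write $n=2N+k$ with $k\in\{1,2\}$, so that $N/k\ge n/5$. Set $a=\sqrt{2\log(N/k)}$. Place $k$ particles at the origin and $N$ at each of $\pm ae$. For a particle $i$ at the origin, with $t=\langle e,z\rangle$,

$$
g_i(z)=\log k+\log(1+e^{at}+e^{-at})=\log k+a|t|+\theta(t),\qquad0\le\theta\le\log3.
$$

Since $\mathbb E[(\zeta^2-1)|\zeta|]=\sqrt{2/\pi}$,

$$
\langle e,S_ie\rangle=\mathbb E[(\zeta^2-1)g_i]\ge a\sqrt{2/\pi}-\log3\ge\Lambda_n-\frac{2\log5}{\sqrt{\pi\log n}}-\log3\ge\Lambda_n-2.
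$$

Apply (4) to the direction that moves only particle $i$, along $e$. ∎

Let $\gamma_n^\star$ be the supremum of the step sizes for which $F(T(X))\le F(X)$ holds for every $X$ and every target satisfying Assumption 1.

**Corollary 4.** *Let $M=L+(\Lambda_n+2)/\epsilon^2$. The iterates (2) satisfy*

$$
F(X_{l+1})-F(X_l)\le-\gamma\Big(1-\frac{\gamma M}2\Big)\|\nabla F(X_l)\|_n^2. \tag{6}
$$

*For fixed $L,\epsilon>0$, and uniformly in $d$,*

$$
\gamma_n^\star=(1+o(1))\,\epsilon^2\sqrt{\frac{\pi}{\log n}}\qquad\text{as }n\to\infty.
$$

*Proof.* Taylor's formula and Theorem 3 give (6), so $\gamma_n^\star\ge2/M$.

For the converse, take the three-cluster configuration $X$ above. By (3) and symmetry, $\nabla U(X)=-\rho_nX$ with $\rho_n=P_0+2P_-$. Here, for a particle $i$ at $ae$, the numbers $P_0$ and $P_-$ are the sums of $K_{ij}$ over the clusters at $0$ and $-ae$. Neither cluster is larger than that of $i$, so the argument for (5) applies to each sum. Thus $0<\rho_n\le3e^{-a^2/8}\to0$.

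For large $n$, the potential $V(x)=\rho_n\|x\|^2/2$ satisfies Assumption 1, and $X$ is a critical point of its objective $F$. Let $v$ be a unit eigenvector of $\nabla^2F(X)$ with eigenvalue $\kappa\ge\Lambda_n-3$. Then

$$
F(T(X+tv))-F(X+tv)=\tfrac12\kappa t^2\big((1-\gamma\kappa)^2-1\big)+o(t^2).
$$

This is positive for small $t\ne0$ when $\gamma>2/\kappa$. Hence $\gamma_n^\star\le2/(\Lambda_n-3)$. ∎

With $\gamma=1/M$, summing (6) bounds the average of the first $l$ squared gradient norms by $2MF(X_0)/l$.

**Remark 5.** Huix et al. ask how to choose $\epsilon$ so that the objective remains convex. For $n\ge2$, $F$ is convex if and only if $\nabla^2V_\epsilon\succeq\epsilon^{-2}I_d$ everywhere. Sufficiency follows from Theorem 3. For necessity, put all particles at one point and take $v_i=c_ie$ with $\sum_ic_i=0$; then $S_i=0$ and $Q(v)=0$ in (4). In particular, $F$ is never convex when $L\epsilon^2<1$.

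## 4 Lower Bounds for Individual Targets

The example in Corollary 4 uses a target tuned to $n$ and a special configuration, which typical trajectories might avoid. We now show that, in high dimension, curvature of the same order occurs at every local minimizer.

**Assumption 2.** There are $\alpha>0$, $\beta\in(0,1)$, $A\ge0$ and $x^\star\in\mathbb R^d$ such that, for all $x$,

$$
\|\nabla V_\epsilon(x)\|\ge\alpha\big(\|x-x^\star\|-A\big),\qquad\epsilon^2\Delta V_\epsilon(x)\le(1-\beta)d.
$$

The second condition says that the target is wider than one component, on average over directions. The assumption holds if $V$ is $\alpha$-strongly convex and $L\epsilon^2<1$, with $A=0$ and $\beta=1-L\epsilon^2$. It also holds for any mixture of Gaussians $\mathcal N(y,\sigma^2I_d)$ with $\|y\|\le A$ and $\sigma>\epsilon$, with $\alpha=\sigma^{-2}$ and $\beta=1-\epsilon^2/\sigma^2$.

Some width condition is needed. For $\mu^\star=\mathcal N(0,\sigma^2I_d)$ with $\sigma\le\epsilon$, the configuration $X=0$ is a minimizer by Remark 5, and its Hessian eigenvalues are at most $\sigma^{-2}$.

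**Theorem 6.** *Suppose Assumptions 1 and 2 hold, and let $c=2^{-11}(\alpha\beta\epsilon^2)^3$. There is $n_0=n_0(\alpha,\beta,A,L,\epsilon)$ such that the following holds for $n\ge n_0$ and $d\ge32\beta^{-1}\log n$.*

*(i) At every second-order stationary point, $\nabla^2F$ has at least $n-n^{2/3}$ eigenvalues that are at least $c\,\epsilon^{-2}\sqrt{\log n}$.*

*(ii) For all but countably many $\gamma>2\epsilon^2/(c\sqrt{\log n})$, the iterates (2) fail to converge for almost every $X_0$.*

The proof has three steps, given by Lemmas 8 to 10 in Appendix A. Second-order stationarity forces each component to keep a constant posterior weight on its own samples. This pushes most particles to a distance of order $\sqrt{\log n}$ from $x^\star$, where the entropy must balance a force of that order. Finally, a particle with constant posterior weight and a large entropic force must have large curvature.

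*Proof of Theorem 6.* Let $X$ be second-order stationary. We may assume $\log n\ge1/\beta$, so that $d\ge32/\beta^2$. Lemma 8 gives, for every $i$,

$$
K_{ii}\ge\beta-\frac{8\log n}d-\frac1{\sqrt{2d}}\ge\frac\beta2.
$$

By Lemma 9, the number of particles within distance $\sqrt{\log n}+A$ of $x^\star$ is at most

$$
2\exp\Big(\tfrac12\big(\sqrt{\log n}+A+\sqrt{2\log(2/\beta)}\big)^2\Big),
$$

which is at most $n^{2/3}$ for large $n$. Let $\mathcal O$ index the remaining particles. For $i\in\mathcal O$ and $n$ large, stationarity and (3) give

$$
\|\mathbb E\nabla g_i\|=\|\nabla V_\epsilon(x_i)\|\ge\alpha\sqrt{\log n}\ge2/\beta.
$$

Lemmas 10 and 2 then provide a unit vector $u_i$ with

$$
\langle u_i,S_iu_i\rangle\ge\frac{(\beta/2)^3(\alpha\sqrt{\log n})^3}{16\cdot8\log n}=2c\sqrt{\log n}.
$$

Consider the directions $v$ with $v_i\in\mathbb Ru_i$ for $i\in\mathcal O$ and $v_i=0$ otherwise. They form a space of dimension $|\mathcal O|$. On this space, for large $n$, (4) yields

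$$
\langle v,\nabla^2F(X)v\rangle_n\ge\big(2c\sqrt{\log n}-L-1\big)\|v\|_n^2\ge c\sqrt{\log n}\,\|v\|_n^2.
$$

The min-max principle proves (i).

For (ii), the limit of a convergent trajectory is a critical point, and $DT=\mathrm{Id}-\gamma\nabla^2F$. If this point is not second-order stationary, $DT$ has an eigenvalue above $1$ there. If it is, (i) gives an eigenvalue below $-1$. Lemma 11 concludes. ∎

The constants in Theorem 6 are far from optimal. For Gaussian targets we can find the exact one. It involves the Gaussian isoperimetric function $\psi(\rho)=\varphi(\Phi^{-1}(\rho))$, extended by $\psi(0)=\psi(1)=0$.

**Theorem 7.** *Let $\mu^\star=\mathcal N(0,\sigma^2I_d)$, with $\rho=\epsilon^2/\sigma^2\in(0,1)$ fixed.*

*(i) If $n\to\infty$ and $d/\log n\to\infty$, then at every second-order stationary point, at least $n-o(n)$ eigenvalues of $\nabla^2F$ exceed $(\psi(\rho)-o(1))\,\epsilon^{-2}\sqrt{2\log n}$.*

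*In the remaining statements, $d\ge n\ge3$.*

*(ii) The second-order stationary points are exactly the global minimizers. They are the centered regular simplices of one particular size. Their largest Hessian eigenvalue satisfies, uniformly in $d$,*

$$
\kappa_n=(\psi(\rho)+o(1))\,\epsilon^{-2}\sqrt{2\log n}.
$$

*(iii) If $\gamma<2/\kappa_n$, the iterates converge linearly to a minimizer whenever $X_0$ is close enough to one. For all but countably many $\gamma>2/\kappa_n$, there is $\delta>0$ such that $\limsup_lF(X_l)\ge\min F+\delta$ for almost every $X_0$, and almost every trajectory fails to converge.*

*(iv) If $n\ge n_0(\rho)$ and $0<\gamma\le0.8\,\epsilon^2/\sqrt{\log n}$, the iterates converge to a global minimizer from every affinely independent $X_0$.*

The proof is in Appendix B. For $\rho=1/2$, the threshold $2/\kappa_n$ is asymptotic to $2\epsilon^2\sqrt{\pi/\log n}$. The worst-case step size of Corollary 4 is thus within a factor $2+o(1)$ of the stability threshold at the global minimizers of this Gaussian problem.

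## 5 Related work

*VI on mixtures.* The scheme (2) discretizes the fixed-covariance case of the particle flow of Lambert et al. (2022). The closest work is Huix et al. (2024), whose appendix also contains the second-derivative identity behind Lemma 1. Petit-Talamon et al. (2025) extend the algorithm to learned isotropic variances. Marusic et al. (2026) study step-size stability for a Gaussian variational family, where the number of components plays no role.

*Mollified entropies.* Regularized entropies underlie the blob method (Carrillo et al., 2019). Carrillo et al. (2024) prove geodesic semiconvexity of the mollified entropy on compactly supported measures. For the Gaussian kernel, the elementary bound $-\epsilon^{-2}$ in Theorem 3 depends on neither the support nor $n$. Square-root logarithmic bounds on the score of a Gaussian mixture are standard in empirical Bayes (Jiang and Zhang, 2009). Logarithmic trace bounds similar to Lemma 2 appear in the analysis of diffusion models (Li et al., 2025).

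*Gaussian channels.* Lemma 9 is a strong converse argument in the style of Wolfowitz (1957). The proof of Theorem 7(i) shows that second-order stationary mixtures sit at an all-or-nothing transition, a phenomenon studied in estimation problems by Niles-Weed and Zadik (2020), among others. The description of minimizers in Theorem 7(ii) combines two known tools. One is the concavity of mutual information in the matrix signal-to-noise ratio (Lamarca, 2009; Payaró and Palomar, 2009; Reeves et al., 2018). The other is the rank-deficiency argument for factorized convex problems (Burer and Monteiro, 2003; Journée et al., 2010).

*Unstable fixed points.* The step from instability to non-convergence is known (Lee et al., 2016; Ahn et al., 2022; Musat and Boumal, 2025). Our contribution is to prove that all critical points of $F$ are unstable beyond the scale $1/\sqrt{\log n}$.

## 6 Conclusion

The step size in the descent lemma for fixed-variance mixtures can be raised from order $1/n$ to $(1+o(1))\epsilon^2\sqrt{\pi/\log n}$, and no further. When $d\gtrsim\log n$, the factor $\sqrt{\log n}$ is present at the minimizers themselves, and it affects almost all particles.

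Our results concern exact gradients and constant step sizes. We do not determine the curvature at minimizers of a fixed target when $d\ll\log n$. We also leave open whether global convergence for Gaussian targets persists up to the threshold $2/\kappa_n$.

## Appendix A. Lemmas for the proof of Theorem 6

**Lemma 8.** *If $\Delta V_\epsilon\le(1-\beta)d$ and $\nabla^2F(X)\succeq0$, then for every $i$,*

$$
K_{ii}\ge\beta-\frac{8\log n}d-\frac1{\sqrt{2d}}.
$$

*Proof.* Let $e$ be a unit vector, and take $v_i=\sqrt n\,e$ and $v_j=0$ for $j\ne i$. Then

$$
Q(v)=n\int w_i(y)^2\langle e,y-x_i\rangle^2p(y)\,dy=\mathbb E\big[e^{-g_i}\langle e,Z\rangle^2\big].
$$

Sum the inequality $\langle v,\nabla^2F(X)v\rangle_n\ge0$ over an orthonormal basis of vectors $e$. By Lemmas 1 and 2,

$$
0\le-\beta d+8\log n+\mathbb E\big[e^{-g_i}\|Z\|^2\big].
$$

The last term equals $dK_{ii}+\mathbb E[(e^{-g_i}-\frac12)(\|Z\|^2-d)]$, which is at most $dK_{ii}+\frac12\sqrt{2d}$. ∎

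**Lemma 9.** *Suppose $K_{ii}\ge q$ for every $i$, where $q\in(0,1)$, and let $t=\sqrt{2\log(1/q)}$. Then a closed ball of radius $r$ contains at most $2e^{(r+t)^2/2}$ particles.*

*Proof.* Translate so that the ball is centered at $0$, and let $\theta=e^{r^2/2+tr}$. Suppose $\|x_i\|\le r$. At $y=x_i+Z$, the ratio $\varphi(y-x_i)/\varphi(y)$ equals $\exp(\langle x_i,Z\rangle+\|x_i\|^2/2)$. It exceeds $\theta$ with probability at most $1-\Phi(t)\le q/2$. Therefore

$$
q\le\int w_i(y)\varphi(y-x_i)\,dy\le\frac q2+\theta\int w_i\varphi.
$$

Sum over the particles in the ball. Since $\sum_iw_i=1$, their number is at most $2\theta/q=2e^{(r+t)^2/2}$. ∎

**Lemma 10.** *Let $g\ge0$ be smooth and convex, with bounded gradient and Hessian. Suppose $\mathbb Ee^{-g}\ge q>0$, $\mathbb E\|\nabla g\|^2\le D$, and $b:=\|\mathbb E\nabla g\|\ge1/q$. Then $u=\mathbb E\nabla g/b$ satisfies*

$$
\kappa:=\mathbb E\langle u,\nabla^2g\,u\rangle\ge\frac{q^3b^3}{16D}.
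$$

*Proof.* For $s\in[0,1]$, let $\nu_s$ be the probability measure with density proportional to $e^{-sg}\varphi$. Since $e^{-g}\le e^{-sg}\le1$, we have $d\nu_s/d\nu_0\le1/q$. Let $h=\partial_ug$ and $b(s)=\int h\,d\nu_s$, so that $b(0)=b$. Gaussian integration by parts gives

$$
s\,\mathbb E[he^{-sg}]=\mathbb E\big[\langle u,Z\rangle(\tfrac12-e^{-sg})\big]\le\tfrac12.
$$

Thus $b(s)\le1/(2qs)$. At $s_0=1/(qb)\le1$, this reads $b(s_0)\le b/2$.

On the other hand, $b'(s)=-\operatorname{Cov}_{\nu_s}(h,g)$. The Brascamp-Lieb inequality (1976), applied to $\nu_s$, states that for smooth Lipschitz $f$,

$$
\operatorname{Var}_{\nu_s}f\le\int\big\langle\nabla f,(I_d+s\nabla^2g)^{-1}\nabla f\big\rangle\,d\nu_s.
$$

It gives $\operatorname{Var}_{\nu_s}g\le D/q$. Also $\nabla h=\nabla^2g\,u$, and $C(I_d+sC)^{-1}C\preceq C/s$ for every $C\succeq0$. Hence $\operatorname{Var}_{\nu_s}h\le\kappa/(qs)$. By the Cauchy-Schwarz inequality,

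$$
\frac b2\le\int_0^{s_0}|b'(s)|\,ds\le\int_0^{s_0}\frac1q\sqrt{\frac{\kappa D}s}\,ds=\frac2q\sqrt{\frac{\kappa D}{qb}}.
$$

Rearranging proves the claim. ∎

A fixed point of a $C^1$ map is *unstable* if the differential there has an eigenvalue of modulus greater than $1$. We use the following known facts, as stated in Musat and Boumal (2025, Theorems 2, 5 and 6). The first comes from Hirsch et al. (1977, Theorem 5.1).

- **(D1)** An unstable fixed point has a neighborhood such that the points whose forward orbit stays in it form a null set.
- **(D2)** If the differential is invertible almost everywhere, then preimages of null sets are null. Moreover, the points whose orbit converges to an unstable fixed point form a null set.

**Lemma 11.** *For all but countably many $\gamma>0$, the conclusions of (D2) hold for $T$.*

*Proof.* Let $N_\gamma$ be the closed set where $1/\gamma$ is an eigenvalue of $\nabla^2F$. Each configuration belongs to at most $nd$ of these sets. Their standard Gaussian measures therefore sum to at most $nd$, so all but countably many are null. Outside $N_\gamma$, the differential $DT$ is invertible. ∎

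## Appendix B. Proof of Theorem 7

Here $V_\epsilon(x)=\rho\|x\|^2/2+\text{const}$, and Assumption 2 holds with $\beta=1-\rho$.

### B.1 The sharp constant: proof of (i)

We first compute the curvature of a convex function whose gradient nearly takes only two values.

**Lemma 12.** *Let $f$ be smooth and convex on $\mathbb R^d$, with bounded gradient and Hessian. Let $u$ be a unit vector, $\omega:\mathbb R^d\to[0,1]$ a measurable function, and $\delta\in(0,1]$. Suppose*

$$
\mathbb E\|\nabla f-\omega u\|^2+\mathbb E[\omega(1-\omega)]\le\delta^2,\qquad\mathbb E\,\partial_uf=\rho.
$$

*Then $\mathbb E\,\partial_u^2f=\psi(\rho)+o(1)$ as $\delta\to0$, uniformly in $d$, $f$, $u$ and $\omega$.*

*Proof.* Write $z=tu+z'$ with $z'\perp u$, and let a bar denote Gaussian averaging over $z'$. Let $\|\cdot\|_2$ be the Gaussian $L^2$ norm. Set $h=\partial_uf$ and $\Gamma=|f-\bar f|$. The Gaussian Poincaré inequality in $z'$ gives $\|\Gamma\|_2\le\delta$. The function $\bar h$ is nondecreasing, and $\|\bar h\|_2\le\|h\|_2\le2$.

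For $\tau\in(0,1]$, convexity in $t$ gives

$$
h(t,z')\le\frac{f(t+\tau,z')-f(t,z')}\tau\le\bar h(t+\tau)+\frac{\Gamma(t+\tau,z')+\Gamma(t,z')}\tau.
$$

For any square-integrable $\phi$, a change of measure and the Cauchy-Schwarz inequality give

$$
|\mathbb E\phi(Z+\tau u)-\mathbb E\phi(Z)|\le\sqrt{e^{\tau^2}-1}\,\|\phi\|_2\le2\tau\|\phi\|_2.
$$

Applying this to $\bar h$ and $\Gamma$ yields $\mathbb E(h-\bar h)_+\le4\tau+4\delta/\tau$. Take $\tau=\sqrt\delta$. As $h-\bar h$ has mean zero, $\mathbb E|h-\bar h|\le16\sqrt\delta$, and so $\mathbb E|\omega-\bar h|\le17\sqrt\delta$.

Let $\chi=\mathbf 1\{\bar h>1/2\}$. It is a nearest point to $\bar h$ in $\{0,1\}$, so

$$
|\bar h-\chi|\le|\bar h-\omega|+2\omega(1-\omega).
$$

Thus $\mathbb E|\omega-\chi|=O(\sqrt\delta)$. Since $|\omega-\chi|\le1$, it follows that $\|h-\chi\|_2=O(\delta^{1/4})$.

Finally, $\chi=\mathbf 1\{t>t_0\}$ for some $t_0\in[-\infty,\infty]$, so $\mathbb E[\langle u,Z\rangle\chi]=\varphi(t_0)=\psi(\mathbb E\chi)$. Hence

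$$
\mathbb E\,\partial_u^2f=\mathbb E[\langle u,Z\rangle h]=\psi\big(\rho+O(\delta^{1/4})\big)+O(\delta^{1/4}),
$$

and $\psi$ is continuous. ∎

Now take any sequence of second-order stationary points with $n\to\infty$ and $d/\log n\to\infty$. Write $r_i=\|x_i\|$. By Lemma 8, $K_{ii}\ge1-\rho-\eta$ for all $i$, where $\eta\to0$. By Lemma 9, all but $o(n)$ particles satisfy $r_i\ge R-\sqrt R$. Stationarity reads $\mathbb E\nabla g_i=-\rho x_i$, so Lemma 2 gives $r_i^2\le8\rho^{-2}\log n$ for all $i$.

Set $\omega_i=1-e^{-g_i}$ and

$$
\begin{aligned}
\mathcal E_i&=\mathbb E\|\nabla g_i+\omega_ix_i\|^2+r_i^2\,\mathbb E[\omega_i(1-\omega_i)]\\
&=\mathbb E\|\nabla g_i\|^2+2\big\langle x_i,\mathbb E[\omega_i\nabla g_i]\big\rangle+r_i^2(1-K_{ii}).
\end{aligned}
$$

Integration by parts gives $\mathbb E[\omega_i\nabla g_i]=-\rho x_i+\mathbb E[Ze^{-g_i}]$, and the last vector has norm at most $1/2$. Therefore

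$$
\mathcal E_i\le\mathbb E\|\nabla g_i\|^2-\rho r_i^2+\eta r_i^2+r_i.
$$

The first two terms cancel on average. Indeed, because $m(Y)=\mathbb E[x_J\,|\,Y]$,

$$
\frac1n\sum_i\mathbb E\|\nabla g_i\|^2=\mathbb E\|x_J-m(Y)\|^2=\mathbb E\langle x_J,x_J-m(Y)\rangle=\frac\rho n\sum_ir_i^2.
$$

It follows that $\frac1n\sum_i\mathcal E_i=o(\log n)$. By Markov's inequality there is $\delta_n\to0$ such that all but $o(n)$ particles satisfy both $r_i\ge R-\sqrt R$ and $\mathcal E_i\le\delta_n^2r_i^2$. For these particles, Lemma 12 with $f=g_i/r_i$ and $u_i=-x_i/r_i$ gives

$$
\langle u_i,S_iu_i\rangle=(\psi(\rho)+o(1))\,r_i. \tag{7}
$$

The min-max argument from the proof of Theorem 6 now proves (i).

### B.2 The minimizers: proof of (ii)

Let $P=I_n-\frac1n\mathbf 1\mathbf 1^\top$. Let $\mathbb S$ be the space of symmetric $n\times n$ matrices $G$ with $G\mathbf 1=0$, equipped with the Frobenius inner product. Let $\mathbb S_+$ be its positive semidefinite cone.

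For a configuration with Gram matrix $G$, centered or not, the posterior weights $w=w(Y)$ satisfy

$$
w_j\propto\exp\big(G_{jJ}-\tfrac12G_{jj}+\xi_j\big),\qquad\xi\sim\mathcal N(0,G)\text{ independent of }J. \tag{8}
$$

By translation invariance, the law of $(J,w)$ depends only on $PGP$. So does the mutual information $\mathcal I(G)=\log n+\mathbb E\log w_J$ between $J$ and $Y$.

The quantity $\mathcal I(G)$ is also the mutual information of the Gaussian channel with matrix $G^{1/2}$, standard noise, and the $J$-th basis vector as input. The posterior covariance of this input is $\Sigma=\operatorname{diag}(w)-ww^\top$. For $G\succ0$ and symmetric $W$, the derivative formulas for this channel are (Lamarca, 2009; Payaró and Palomar, 2009; Reeves et al., 2018)

$$
D\mathcal I(G)[W]=\tfrac12\mathbb E\operatorname{Tr}(\Sigma W),\qquad D^2\mathcal I(G)[W,W]=-\tfrac12\mathbb E\operatorname{Tr}(\Sigma W\Sigma W). \tag{9}
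$$

By (8), $\mathcal I$ and both right sides are continuous on the closed positive semidefinite cone. Adding $\tau I_n$ and letting $\tau\to0$ extends (9) to every segment in that cone. Also, $\mathcal I$ is smooth on the interior of $\mathbb S_+$ in $\mathbb S$, where $\mathcal I(G)=\mathcal I(G+\mathbf 1\mathbf 1^\top)$ and $G+\mathbf 1\mathbf 1^\top\succ0$.

From now on, $\bar x$ is the mean of the particles and $G\in\mathbb S_+$ is the Gram matrix of the centered particles. Since $d\ge n$, every element of $\mathbb S_+$ arises in this way. We have

$$
F(X)=\frac\rho2\|\bar x\|^2+f(G)+\text{const},\qquad f(G)=\frac\rho{2n}\operatorname{Tr}G-\mathcal I(G). \tag{10}
$$

Since $\mathbb E\Sigma=(I_n-K)/n$, the gradient of $f$ in $\mathbb S$ is $B/(2n)$, where

$$
B=B(G)=\rho P-I_n+K.
$$

The eigenvalues of $B$ lie in $[-1,1]$. By (3), $X$ is critical if and only if $\bar x=0$ and $BG=0$.

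The matrix $\Sigma$ is positive definite on $\mathbf 1^\perp$, so $D^2f$ is positive definite on $\mathbb S$ by (9). Also $\mathcal I\le\log n$, so $f$ is coercive. It therefore has a unique minimizer on $\mathbb S_+$, which by permutation invariance is $G^\star=\ell^2P$. As $B(0)=(\rho-1)P$, we have $\ell>0$. Thus $G^\star$ is interior and $B(G^\star)=0$.

Let $X$ be second-order stationary. Its particles are centered, so they span at most $n-1$ dimensions. Choose a unit vector $e$ orthogonal to them, and let $v_i=c_ie$ with $c\perp\mathbf 1$. Then $S_ie=0$. Moreover, $\langle e,Z\rangle=\langle e,Y\rangle$ is independent of $w(Y)$, so $Q(v)=c^\top Kc/n$. By (4),

$$
0\le\langle v,\nabla^2F(X)v\rangle_n=c^\top Bc/n.
$$

Hence $B\succeq0$ and $\operatorname{Tr}(B(G^\star-G))\ge0$. Convexity gives $f(G^\star)\ge f(G)$, so $G=G^\star$. This identifies the second-order stationary points.

We next show that $\ell\sim R$. The identity $B(G^\star)=0$ gives $K_{ii}=1-\rho+\rho/n$. All particles have norm $\ell\sqrt{1-1/n}$, so Lemma 9 gives $\ell\ge R-O(1)$. By (8), with independent standard Gaussians $\zeta_j$,

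$$
K_{11}=\mathbb E\Big[\Big(1+e^{-\ell\zeta_1-\ell^2}\sum_{j\ge2}e^{\ell\zeta_j}\Big)^{-1}\Big].
$$

Suppose $\ell-R\to\infty$ along a subsequence. With probability tending to one, $\max_j\zeta_j\le R$, and then $\sum_je^{\ell\zeta_j}\le e^{(\ell-R)R}\sum_je^{R\zeta_j}$. The last sum has mean at most $e^{R^2}$. Thus $e^{-\ell R}\sum_je^{\ell\zeta_j}$ is bounded in probability, while $e^{-\ell(\ell-R+\zeta_1)}\to0$. This forces $K_{11}\to1$, a contradiction. Hence $\ell=R+O(1)$.

By symmetry, (7) holds for every particle of the simplex. The matrix $S_i$ vanishes on the orthogonal complement of the span of the particles, and it commutes with the permutations of the other $n-1$ vertices. Within that span, these permutations fix $u_i$ and act irreducibly and nontrivially on its orthogonal complement, of dimension $n-2$. So $u_i$ is an eigenvector of $S_i$, and the other eigenvalues are at most $8\log n/(n-2)$ by Lemma 2. Therefore $\lambda_{\max}(S_i)=(\psi(\rho)+o(1))R$. By (4), $\kappa_n=\lambda_{\max}(S_i)+O(1)$, which proves (ii).

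### B.3 The stability threshold: proof of (iii)

Let $\Psi(X)=(\bar x,G)$. By (3), $\Psi\circ T=\widetilde T\circ\Psi$, where

$$
\widetilde T(\bar x,G)=\big((1-\gamma\rho)\bar x,\ (I_n-\gamma B)\,G\,(I_n-\gamma B)\big). \tag{11}
$$

The map $\Psi$ is a submersion into $\mathbb R^d\times\mathbb S$ at affinely independent configurations. By (10), $F$ is the composition of $\Psi$ with a function having a nondegenerate minimum at $(0,G^\star)$. Hence $\|\nabla F\|_n^2\ge c'(F-\min F)$ near the compact set of minimizers, for some $c'>0$.

Suppose $\gamma<2/\kappa_n$, and choose $\kappa'\in(\kappa_n,2/\gamma)$. Steps starting in a small enough sublevel set of $F$ stay in the region where the Hessian eigenvalues are at most $\kappa'$. There, (6) holds with $\kappa'$ in place of $M$. The sublevel set is thus invariant, and $F-\min F$ decays geometrically. By (6) the step lengths do too, so the iterates converge linearly.

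Suppose $\gamma>2/\kappa_n$ lies outside the countable set of Lemma 11. By (ii), every fixed point of $T$ is unstable, so almost every trajectory fails to converge.

It remains to bound the objective. Let $v$ be a top eigenvector of $\nabla^2F$ at a minimizer. This Hessian vanishes on $\ker D\Psi$, so $D\Psi\,v\ne0$. Thus $D\Psi\,v$ is an eigenvector of $D\widetilde T(0,G^\star)$ with eigenvalue $1-\gamma\kappa_n<-1$. Take a neighborhood of $(0,G^\star)$ as in (D1), inside the interior of $\mathbb R^d\times\mathbb S_+$. Let $\mathcal W$ be the null set of points whose $\widetilde T$-orbit stays in it. Choose $\delta>0$ so that $\Psi$ maps $\{F<\min F+\delta\}$ into this neighborhood.

If $\limsup_lF(X_l)<\min F+\delta$, then $X_l\in\Psi^{-1}(\mathcal W)$ for some $l$. The set $\Psi^{-1}(\mathcal W)$ is null because $\Psi$ is a submersion there. Its preimages under the iterates of $T$ are null by Lemma 11. This proves (iii).

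### B.4 Global convergence: proof of (iv)

We show that the volume of the simplex spanned by the particles increases near every non-optimal critical point. The first step is a bound on $D^2f$.

Fix $G\in\mathbb S_+$, and let $G_t=(1-t)G+tG^\star$ for $t\in(0,1]$. Diagonal dominance gives $0\preceq\Sigma\preceq2\operatorname{diag}(\Sigma_{ii})$. By (9),

$$
D^2f(G_t)[W,W]\le2\sum_{i,j}W_{ij}^2\,\mathbb E[\Sigma_{ii}\Sigma_{jj}]\le2\operatorname{Tr}(W^2)\max_i\mathbb E\Sigma_{ii}^2.
$$

Since $\Sigma_{ii}=w_i(1-w_i)$, we have $\mathbb E\Sigma_{ii}^2=\frac1n\mathbb E[w_i(1-w_i)^2\,|\,J=i]$. To evaluate this, we may use (8) with the matrix $(1-t)G+t\ell^2I_n$. Given $J=i$, the log-odds $s=\log\frac{w_i}{1-w_i}$ then contains an independent $\mathcal N(0,t\ell^2)$ summand. Its density is therefore at most $1/(\ell\sqrt{2\pi t})$. As $dw_i=w_i(1-w_i)\,ds$,

$$
\mathbb E\Sigma_{ii}^2\le\frac1{n\ell\sqrt{2\pi t}}\int_0^1(1-w)\,dw=\frac1{2n\ell\sqrt{2\pi t}}.
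$$

Consequently, the positive semidefinite operator $H=\int_0^1D^2f(G_t)\,dt$ on $\mathbb S$ has norm at most $\sqrt{2/\pi}/(n\ell)$.

Now let $G\ne G^\star$ come from a critical point, and set $\tau=-\operatorname{Tr}B$. Since $BG=0$, convexity gives

$$
\frac{\ell^2\tau}{2n}=\langle\nabla f(G),G-G^\star\rangle\ge f(G)-f(G^\star)>0.
$$

Moreover $\nabla f(G)=H(G-G^\star)$, so $\|\nabla f(G)\|^2\le\|H\|\,\langle\nabla f(G),G-G^\star\rangle$. This yields

$$
\operatorname{Tr}B^2\le2\sqrt{2/\pi}\,\ell\tau.
$$

For $|x|\le\gamma<1$ we have $\log(1-x)\ge-x-x^2/(2(1-\gamma))$. Hence

$$
\log\det(I_n-\gamma B)\ge\gamma\tau\Big(1-\frac{\sqrt{2/\pi}\,\gamma\ell}{1-\gamma}\Big)>0 \tag{12}
$$

for large $n$, because $\gamma\to0$ and $\sqrt{2/\pi}\,\gamma\ell\le1.6/\sqrt\pi+o(1)$, with $1.6/\sqrt\pi<1$.

Let $X_0$ be affinely independent. For large $n$ we have $\gamma<\min(1,2/M)$. By Corollary 4 and coercivity, $F(X_l)$ is nonincreasing, the trajectory is bounded, and its limit points are critical. Let $\mathcal D_l$ be the determinant on $\mathbf 1^\perp$ of the centered Gram matrix of $X_l$, and let $B_l$ be the corresponding matrix $B$. By (11),

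$$
\mathcal D_{l+1}=\det(I_n-\gamma B_l)^2\,\mathcal D_l>0.
$$

Suppose $\lim_lF(X_l)>\min F$. Then (12) holds on the whole compact limit set. By continuity, $\log\det(I_n-\gamma B_l)$ is eventually bounded below by a positive constant. Thus $\mathcal D_l\to\infty$, which contradicts boundedness.

Therefore $F(X_l)\to\min F$. Since $\gamma<2/M\le2/\kappa_n$, part (iii) shows that the iterates converge to a global minimizer. ∎
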